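\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\LZ}{\mathrm{LZ}}
\newcommand{\PMD}{P_{\mathrm{MD}}}
\newcommand{\EFA}{E_{\mathrm{FA}}}
\allowdisplaybreaks

\begin{document}
\title{Optimal Error Exponents for Universal Joint Detection and Source Coding
with Training Data and Unknown Memory Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
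We consider universal joint detection and lossless source coding for
finite--alphabet sources with memory. A sequence of length $n$ is to be
compressed if it comes from a desired source, and rejected if it comes from an
unwanted one. Each source is known only through a training sequence of length
$m\ge n$. Exponential constraints on the false alarm probability, or on the
cost of compression, are imposed on all Markov sources of order at most $k$,
where $k\to\infty$ and $k=o(n)$. We find the optimal misdetection exponent as a
function of the limits of $k^{-1}\log(m/n)$ and $k^{-1}\log m$, for every fixed
pair of Markov sources with positive transition probabilities, except at a few
boundary values of the parameters. One rule, computable in polynomial time,
attains this exponent for all pairs. The result extends to positive sources
with summably decaying memory, when the constraints are extended to them too.
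The exponent has a phase transition. Let $H$ be the entropy rate of the desired
source, let $D$ be its divergence rate from the unwanted one, and let the false
alarm exponent lie in $(0,D)$. Reliable detection is possible if $m$ exceeds
$\max\{n2^{kD},2^{k(H+D)}\}$ by a factor exponential in $k$, and the
misdetection probability tends to one if $m$ falls short by such a factor.
Finally, if the constraints are imposed on each source separately, with no
bound on the order, then training of linear length does not improve the
exponent, whereas training of any superlinear length is as good as knowing the
sources.
\end{abstract}

\section{Introduction}

In many detection problems, the distributions under the two hypotheses are
known only through training sequences. The large deviations theory of this
situation goes back to Ziv \cite{Ziv88} and Gutman \cite{Gutman89}. In the
spirit of Hoeffding \cite{Hoeffding65}, one prescribes a false alarm (FA)
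exponent for every source in a class, and seeks the smallest probability of
misdetection (MD). Gutman found the optimal rule for Markov sources of a given,
fixed order, with a training length $m$ proportional to the length $n$ of the
tested sequence.

Merhav \cite{Merhav13} added a second task: a sequence that is accepted must
also be compressed, and the exponential moments of its code length are
constrained. For memoryless sources, he derived the optimal universal rule,
which combines the empirical entropy with Gutman's statistic. He pointed to
sources of \emph{unknown order} as the more interesting case, and expected that
the length function of the Lempel--Ziv (LZ) algorithm would then take the place
of the empirical entropy.

Without training data, this substitution works, for reasons familiar from
\cite{Ziv88} and \cite{MGZ89}. With training data, there is a new difficulty.
A source with long memory may have a mode of operation that the training
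sequence has hardly visited. Thus, a tested sequence that looks very different
from the training sequence may still come from the same source. One would like
to know how much training is needed to exclude this possibility, and which
exponents are achievable with a given amount of it. The method of types does
not settle these questions once the order is large, since the number of
parameters may then exceed $n$, and even $m$.

In this paper, we answer both questions. The constraints of \cite{Merhav13}
are imposed on all sources of order at most $k$, where $k$ tends to infinity at
any rate with $k=o(n)$. The MD probability is evaluated at fixed sources
$P_0$ (unwanted) and $P_1$ (desired), whose conditional probabilities are
positive and have summably decaying memory. We call such sources regular.
We assume that $m\ge n$ and that the limits
\begin{equation}
\label{limits}
\kappa=\lim_{n\to\infty}\frac{\log(m/n)}{k},\qquad
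\mu=\lim_{n\to\infty}\frac{\log m}{k}
\end{equation}
exist in $[0,\infty]$, as they always do along subsequences. Our findings are
as follows.
\begin{enumerate}
\item Except at boundary values of the parameters, we determine the optimal MD
exponent (Theorem \ref{main}). It is obtained from the formula for known
sources by one change: the divergence of a process $Q$ from a trained source
$P$ is \emph{counted as zero} whenever $D(Q\|P)\ge\kappa$ or
$H(Q)+D(Q\|P)\ge\mu$. A single explicit rule attains this exponent for all
regular pairs, and it meets the constraints at every finite $n$.
\item Under an FA constraint alone, with an exponent between zero and
$D=D(P_1\|P_0)$, the critical training length is
\[
\max\bigl\{n2^{kD},\;2^{k[H(P_1)+D]}\bigr\},
\]
up to a factor subexponential in $k$ (Theorem \ref{threshold}). Contrary to
the usual intuition, a desired source that is farther from the unwanted one
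may need exponentially \emph{more} training.
\item If no bound on the order is given, and the constraints are imposed
asymptotically on each regular pair, then there is a dichotomy
(Theorem \ref{dichotomy}). Boundary values aside, for $m=O(n)$ an LZ rule that
ignores the training data is optimal, whereas for $m/n\to\infty$ the exponent
of known sources is attained. In particular, with linear training, no rule can
guarantee one positive FA exponent for all finite orders and still detect any
positive Markov source.
\end{enumerate}

Earlier work differs from ours in the class of sources or in the criterion.
The refinements of Gutman's theory in \cite{LM02}, \cite{ZTM20} and
\cite{BK20} concern fixed parametric classes. Consistent classification of
memoryless data over large alphabets is studied in \cite{KWTV13}. For sources
with memory, the LZ--based estimator of \cite{ZM93} is consistent for Markov
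sources of unknown order, which does not entail an exponent common to all of
them. Wyner and Ziv \cite{WZ96} and Ziv \cite{Ziv09} studied the amount of data
needed for classification under vanishing--memory assumptions, rather than the
optimal exponents. To our knowledge, these exponents were not known for any
order that grows with $n$, even without the compression task.

Several of our tools are borrowed. The form of the decision region follows
\cite[Sect.\ 7]{Merhav13}. The use of Kraft's inequality to control false
alarms appears in \cite{Ziv88}, \cite{MGZ89} and \cite{RA06}. The treatment of
the successors of a Markov state as independent samples is classical
\cite{Billingsley61}, and it was applied to testing in \cite{DDG18}.

The paper is organized as follows. Section 2 defines the problem, and Section 3
contains a preliminary lemma. Section 4 presents the rule and the main theorem,
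whose direct and converse parts are proved in Sections 5 and 6. Section 7
discusses the phase transition, Section 8 treats the case of no bound on the
order, and Section 9 concludes.

\section{Notation Conventions and Problem Formulation}

The alphabet $\calX$ is finite and has at least two letters. Random vectors are
written as bold capital letters, and their values as bold lower case letters.
Logarithms are to the base 2, and $[a]_+=\max\{a,0\}$. For a stationary source
$P$, the probability of a word $w$ is $P(w)$, and its conditional probability
given an infinite past $z$ is $P(w|z)$. For $r\ge0$, define
\[
v_r(P)=\sup\log\frac{P(a|z)}{P(a|z')},
\]
where the supremum is over letters $a$ and over pasts $z,z'$ that agree in
their last $r$ symbols. The source is \emph{regular} if its conditional
probabilities have a version with $\inf_{a,z}P(a|z)>0$ and
$\sum_rv_r(P)<\infty$. A regular source is Markov of order at most $k$ if and
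only if $v_k(P)=0$. Hidden Markov sources with positive transition and emission
probabilities are regular, by the exponential forgetting of their filters
(see \cite{EM02}).

We use two facts about regular sources. First, with $C=2^{\sum_rv_r(P)}$,
\begin{equation}
\label{dist}
C^{-1}P(w)\le P(w|z)\le CP(w)\qquad\mbox{for all $w$ and $z$.}
\end{equation}
When finitely many fixed sources are involved, $C$ denotes the largest of their
constants. Second, any conditional probabilities with the two properties above
belong to exactly one stationary source, and this source is ergodic
\cite{Walters75}.

For a stationary $Q$ and a regular $P$, let $H(Q)$ be the entropy rate, and let
\[
K(Q,P)=-\bE_Q\log P(X_1|\ldots,X_{-1},X_0),\qquad D(Q\|P)=K(Q,P)-H(Q).
\]
Both $H$ and $K$ are affine in $Q$. In the weak topology, $K$ is continuous and
$H$ is upper semicontinuous. By the uniqueness just mentioned, $D(Q\|P)=0$ only
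if $Q=P$.

The length of the LZ codeword \cite{ZL78} of $w$ is denoted by $\LZ(w)$. It
satisfies Kraft's inequality on each $\calX^r$. Moreover, for every fixed $j$,
\begin{equation}
\label{ziv}
\LZ(w)\le r\hat H_j(w)+o(r)\qquad\mbox{uniformly in }w\in\calX^r,
\end{equation}
where $\hat H_j(w)$ is the conditional entropy of a symbol given the preceding
$j$ symbols under the cyclic empirical distribution of $w$
\cite[Sect.\ 13.5]{CT06}.

We observe $\bX\in\calX^n$, drawn from $P_0$ or from $P_1$, and training
sequences $\bY_0,\bY_1\in\calX^m$, drawn from $P_0$ and $P_1$, respectively.
The three sequences are independent. A \emph{rule} consists of a set $\Omega$
of accepted triples $(\bx,\by_0,\by_1)$ and a length function $L$ on $\Omega$.
For each $(\by_0,\by_1)$, the lengths of the accepted $\bx$ must satisfy
Kraft's inequality. Given $\theta_0,\theta_1\ge0$, the two costs of
\cite[Sect.\ 7]{Merhav13} and the MD probability are
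\begin{align}
\Gamma_i&=\sum_{\Omega}P_i(\bx)P_0(\by_0)P_1(\by_1)\,
2^{\theta_iL(\bx,\by_0,\by_1)},\qquad i=0,1,\\
\PMD&=\sum_{\Omega^c}P_1(\bx)P_0(\by_0)P_1(\by_1).
\end{align}
For $\theta_0=0$, the cost $\Gamma_0$ is the FA probability.

Fix real numbers $\lambda_0$ and $\lambda_1$. Until Section 8, $k=k_n$ and
$m=m_n$ are given sequences such that $k\to\infty$, $k/n\to0$, $m\ge n>k$, and
the limits (\ref{limits}) exist. A sequence of rules is \emph{admissible} if
there are $\delta_n\to0$ such that, for every $n$ and all regular $P_0,P_1$,
\begin{equation}
\label{adm}
\Gamma_i\le2^{n[\lambda_i+v_k(P_i)+\delta_n]},\qquad i=0,1.
\end{equation}
It is \emph{Markov--admissible} if (\ref{adm}) is required only for regular
Markov sources of order at most $k$, for which it reads
$\Gamma_i\le2^{n(\lambda_i+\delta_n)}$. Our goal is to maximize the exponent of
$\PMD$ at every fixed regular pair.

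\section{Preliminaries: The Set of Entropy and Divergence Rates}

Fix regular sources $P_0$ and $P_1$. For $i=0,1$, let $\calK_i$ be the closure
of the set of triples
\[
(h,d,e)=\bigl(H(Q),\,D(Q\|P_i),\,D(Q\|P_1)\bigr),\qquad Q\mbox{ stationary}.
\]
The following lemma will serve in place of the method of types.

\begin{lemma}
\label{geom}
(i) The set $\calK_i$ is compact and convex, and the triples of regular Markov
sources are dense in it.

\noindent
(ii) As $r\to\infty$, the distance from $\calK_i$ of the point
\begin{equation}
\label{point}
\frac1r\bigl(c,\;-\log P_i(w)-c,\;-\log P_1(w)-c\bigr)
\end{equation}
tends to zero, uniformly in $w\in\calX^r$ and $c\in[0,\LZ(w)]$.
\end{lemma}

\noindent{\it Proof.}
The three functionals are bounded and affine, so $\calK_i$ is compact and
convex. Mixing $Q$ with a small amount of the uniform memoryless source makes
the probability of every word positive. The Markov approximations of the
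mixture are then regular, and they converge to it weakly and in entropy rate.
This proves (i).

For (ii), consider any words $w_r$ and numbers $c_r\in[0,\LZ(w_r)]$, along any
sequence of lengths $r\to\infty$. Let $Q_r$ be the periodic repetition of $w_r$
with a uniformly random phase. Pass to a subsequence on which $Q_r\to Q$ weakly
and $c_r/r\to h$. By (\ref{dist}), $-r^{-1}\log P(w_r)\to K(Q,P)$ for
$P=P_i$ and $P=P_1$. By (\ref{ziv}), $h\le H(Q)$. Since $H(Q_r)=0$, the point
$(0,K(Q,P_i),K(Q,P_1))$ belongs to $\calK_i$. The limit of (\ref{point}) lies
on the segment between this point and the triple of $Q$, and hence in
$\calK_i$. \hfill$\Box$

\section{The Universal Decision Rule and the Main Result}

The rule has two ingredients: a statistic that compares $\bx$ with a training
sequence $\by$, and a code. Put $\ell=\lceil\sqrt k\rceil$. For $k<t\le n$, the
\emph{context} of position $t$ is $u_t=(x_{t-k},\ldots,x_{t-1})$. Let $N(u)$ be
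the number of positions with context $u$, and let $\nu_t$ be the number of
positions $t'\in(k,t]$ with $u_{t'}=u_t$.

\medskip\noindent{\it The statistic.}
For each $u\in\calX^k$, list the symbols that follow the successive occurrences
of $u$ in $\by$, and cut the list into batches of $\ell$ symbols. Position $t$
is assigned batch number $\nu_t$ of the list of $u_t$. Thus, different
positions are assigned different batches. The position is \emph{covered} if its
batch is complete, in which case we put
\[
\hat p_t=\frac{1+\mbox{number of occurrences of $x_t$ in the batch}}{\ell+1}.
\]
Cut the positions $k+1,\ldots,n$ into $n_\ell=\lfloor(n-k)/\ell\rfloor$
consecutive \emph{blocks} of length $\ell$, ignoring the remainder. A block $B$
is covered if all its positions are covered. Writing $x_B$ for the word in
block $B$, define
\begin{equation}
\label{Delta}
\Delta(\bx,\by)=\sum_{B\ \mathrm{covered}}
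\Bigl[-\sum_{t\in B}\log\hat p_t-\LZ(x_B)\Bigr]_+-n_\ell .
\end{equation}
A block for which the training data have run out contributes nothing.

\medskip\noindent{\it The code.}
The \emph{dictionary} of $\bx$ lists the words $u$ with $N(u)\ge k^2$, each
with the integer $\lfloor\log N(u)\rfloor$ written in unary. An entry takes
$O(k+\log N(u))=O(N(u)/k)$ bits, so the dictionary has a prefix description of
$O(n/k)$ bits. Put $F(u)=2^{\lfloor\log N(u)\rfloor}/n$ for listed words, and
$F(u)=0$ otherwise. Then $\sum_uF(u)\le1$. For $w\in\calX^k$, let
\begin{equation}
\label{cF}
c_F(w)=\min\{\LZ(w),\lceil-\log F(w)\rceil\},\qquad\mbox{so that}\quad
\sum_w2^{-c_F(w)}\le2.
\end{equation}
After the dictionary, the encoder describes $\bx$ as a concatenation of
phrases. A phrase is a single symbol, costing $\lceil\log|\calX|\rceil$ bits,
or a word $w$ of length $\ell$, costing $\LZ(w)$ bits, or a word $w$ of length
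$k$, costing $c_F(w)$ bits. Two more bits per phrase indicate which of the four
codes is in use. Let $L_\star(\bx)$ be the total length under the cheapest
parsing, which is found by dynamic programming.

\medskip\noindent{\it The rule.}
We use the length function $L_\star$ and the decision region
\begin{equation}
\label{rule}
\Omega_\star=\bigl\{(\bx,\by_0,\by_1):\
\theta_iL_\star(\bx)-\Delta(\bx,\by_i)\le n\lambda_i,\ i=0,1\bigr\}.
\end{equation}
The rule does not depend on the sources, and $L_\star$ and $\Delta$ can be
evaluated in time polynomial in $n+m$.

To state its performance, call a point $(h,d,e)\in\calK_i$ \emph{unexplored} if
\begin{equation}
\label{unexp}
d\ge\kappa\qquad\mbox{or}\qquad h+d\ge\mu .
\end{equation}
Let $g(h,d)=0$ at unexplored points, and $g(h,d)=d$ elsewhere. This function is
lower semicontinuous. Define
\begin{equation}
\label{exponent}
\phi_i(s)=\min_{(h,d,e)\in\calK_i}\bigl\{e+s[g(h,d)-\theta_ih]\bigr\},\qquad
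E_i=\sup_{s\ge0}\,[s\lambda_i+\phi_i(s)].
\end{equation}

\begin{theorem}
\label{main}
Let $k\to\infty$, $k/n\to0$ and $m\ge n$, and let the limits (\ref{limits})
exist.
\begin{enumerate}
\item[(a)] The rule $(\Omega_\star,L_\star)$ satisfies (\ref{adm}) with
$\delta_n=0$.
\item[(b)] For every regular pair $(P_0,P_1)$, this rule has
\[
\liminf_{n\to\infty}\Bigl[-\frac1n\log\PMD\Bigr]\ge\min\{E_0,E_1\}.
\]
\item[(c)] Let $(P_0,P_1)$ be a regular pair, and let $i\in\{0,1\}$ be such that
\begin{equation}
\label{boundary}
\kappa\ne\max_{\calK_i}d,\qquad\mu\ne\max_{\calK_i}(h+d),\qquad
\lambda_i\ne\max_{\calK_i}[\theta_ih-g(h,d)].
\end{equation}
Then every admissible sequence of rules has
\[
\limsup_{n\to\infty}\Bigl[-\frac1n\log\PMD\Bigr]\le E_i.
\]
If $P_0$ and $P_1$ are Markov, Markov--admissibility suffices.
\end{enumerate}
\end{theorem}

Thus, when (\ref{boundary}) holds for both values of $i$, the optimal exponent
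is $\min\{E_0,E_1\}$.

The intuition behind (\ref{unexp}) is this. Suppose that $\bx$ behaves like an
ergodic process with triple $(h,d,e)$. A typical context of $\bx$ appears about
$\max\{1,n2^{-kh}\}$ times in $\bx$, and its expected number of appearances in
$\by_i$ is about $m2^{-k(h+d)}$. The second number is exponentially larger than
the first exactly when the point is not unexplored. The theorem says that in
this case the training sequence is as useful as the source itself, and that
otherwise it is of no use.

\section{Analysis of the Decision Rule}

In this section we fix $i$, write $P=P_i$, and drop the index from $\bY_i$,
$\theta_i$, $\lambda_i$, $\calK_i$ and $\phi_i$.

\subsection{The Constraints}

Fix $\bx$. Let $p_t^-$ and $p_t^+$ be the infimum and the supremum of
$P(x_t|z)$ over the pasts $z$ that end in $u_t$, so that
$p_t^+\le2^{v_k(P)}p_t^-$. Take independent uniform random variables
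$U_{t,j}\in[0,1]$, for $k<t\le n$ and $1\le j\le\ell$.

We generate $\bY$ symbol by symbol, starting from a stationary past. Before a
symbol is generated, it is known whether it will be entry $j$ of the batch
assigned to some position $t$. If so, let it be $x_t$ when $U_{t,j}$ does not
exceed the current conditional probability of $x_t$, and let it differ from
$x_t$ otherwise. All remaining choices use independent randomness, with the
conditional probabilities of $P$. Each $U_{t,j}$ is inspected at most once, so
$\bY$ has law $P$. At every covered position,
\begin{equation}
\label{coupling}
\frac{1+A_t^-}{\ell+1}\le\hat p_t\le\frac{1+A_t^+}{\ell+1},\qquad
A_t^\pm=\#\{j:\ U_{t,j}\le p_t^\pm\}.
\end{equation}
The binomial variables $A_t^\pm$ are defined for all $t$, covered or not, and
they are independent for different $t$.

\begin{lemma}
\label{evalue}
If $\bX$ and $\bY$ are drawn independently from a regular source $P$, then
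$\bE\,2^{\Delta(\bX,\bY)}\le2^{nv_k(P)}$.
\end{lemma}

\noindent{\it Proof.}
A binomial variable $A$ with parameters $\ell$ and $p>0$ satisfies the
classical identity
\[
\bE\,\frac{\ell+1}{1+A}=\frac{1-(1-p)^{\ell+1}}{p}\le\frac1p .
\]
By (\ref{coupling}) and $2^{[a]_+}\le1+2^a$, whichever blocks are covered,
\[
2^{\Delta(\bx,\bY)}\le\prod_{\mathrm{all}\ B}\frac12
\Bigl[1+2^{-\LZ(x_B)}\prod_{t\in B}\frac{\ell+1}{1+A_t^-}\Bigr].
\]
Take the expectation and use
$p_t^-\ge2^{-v_k(P)}P(x_t|x_1,\ldots,x_{t-1})$. This gives
\[
\bE\,2^{\Delta(\bx,\bY)}\le\prod_B\frac12
\Bigl[1+\frac{2^{\ell v_k(P)-\LZ(x_B)}}{P(x_B|x_{<B})}\Bigr],
\]
where $x_{<B}$ is the part of $\bx$ that precedes $B$. Now average over $\bX$,
from the last block to the first. By Kraft's inequality, each factor has
conditional expectation at most
$\frac12(1+2^{\ell v_k(P)})\le2^{\ell v_k(P)}$. \hfill$\Box$

\medskip
On $\Omega_\star$ we have $2^{\theta L_\star}\le2^{n\lambda}2^\Delta$, so part
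(a) of Theorem \ref{main} follows. The same proof, restricted to sequences of
positive probability, gives $\Gamma_i\le2^{n\lambda_i}$ for \emph{every} Markov
source of order at most $k$, including those with zero transition probabilities
or a nonstationary initial state.

\subsection{The Misdetection Probability}

We first remove the randomness of the training sequence. Fix $\epsilon>0$. Call
a position $t\in(k,n]$ \emph{rich} if
\[
mP(u_t)\ge2^{\epsilon k}N(u_t),
\]
and \emph{poor} otherwise. This property depends on $\bx$ but not on $\by$.

\begin{lemma}
\label{training}
There are $\omega_n\to\infty$ such that, for every $\bx$ and all large $n$, the
following hold with probability at least $1-2^{-n\omega_n}$:
\begin{enumerate}
\item[(i)] at most $n/\ell^2$ rich positions are not covered;
\item[(ii)] $\sum_{t\ \mathrm{covered}}[\log(\hat p_t/p_t^+)]_+\le\epsilon n$.
\end{enumerate}
\end{lemma}

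\noindent{\it Proof.}
Suppose that (i) fails. Let $\calU$ be the set of contexts of the rich
positions that are not covered, and let $N(\calU)=\sum_{u\in\calU}N(u)$. Then
$N(\calU)>n/\ell^2$, and the lists of the words in $\calU$ have total length
less than $\ell N(\calU)$.

There are at most $2^n$ candidates for $\calU$. Fix one of them, and cut $\bY$
into disjoint pieces of length $k+1$. By (\ref{dist}), each piece begins with a
word of $\calU$ with conditional probability at least $P(\calU)/C$. The total
length of the lists therefore stochastically dominates a binomial variable with
mean
\[
M\ge\frac{mP(\calU)}{2C(k+1)}\ge\frac{2^{\epsilon k}N(\calU)}{2C(k+1)} .
\]
For large $n$, $M\ge2\ell N(\calU)$, so by the Chernoff bound the event in
question has probability at most $\exp(-M/8)$. Since
$M/n\ge2^{\epsilon k}/[2C(k+1)\ell^2]\to\infty$, the union bound proves the
claim for (i).

For (ii), put $\xi_t=\max\{1,(1+A_t^+)/[(\ell+1)p_t^+]\}$. These variables are
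independent and bounded by a constant. As $\ell\to\infty$, they tend to one in
probability, uniformly in $t$ and $\bx$. Hence, for every fixed $a>0$,
\[
\Pr\Bigl\{\sum_t\log\xi_t>\epsilon n\Bigr\}
\le2^{-a\epsilon n}\prod_t\bE\,\xi_t^a=2^{-a\epsilon n+o(n)} .
\]
As $a$ is arbitrary, the claim follows from (\ref{coupling}). \hfill$\Box$

\medskip
Next, we parse $\bx$, proceeding from right to left. Take the largest poor
position $t$, and call the interval $[t-k,t-1]$ a \emph{window}. Repeat with
the poor positions smaller than $t-k$, until none is left. We obtain at most
$n/k$ disjoint windows. Each of them holds the context of a poor position, and
every poor position lies in a window or immediately after one.

Call a block \emph{free} if it meets no window and no position immediately
after a window. All positions of a free block are rich. The number of positions
that lie neither in a window nor in a free block is at most
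$k+\ell+(2\ell+1)n/k=o(n)$. Parsing $\bx$ into free blocks, windows and single
symbols thus gives $o(n)$ phrases, and
\begin{equation}
\label{Lbound}
L_\star(\bx)\le\sum_{B\ \mathrm{free}}\LZ(x_B)+\sum_wc_F(w)+o(n),
\end{equation}
where the second sum is over the words in the windows, with multiplicity. Here
and below, the $o(n)$ terms are uniform in $\bx$.

On the event of Lemma \ref{training}, at most $n/\ell^2$ free blocks are not
covered. For each of them, $-\log P(x_B)=O(\ell)$. For every block,
$\prod_{t\in B}p_t^+\le C2^{\ell v_k(P)}P(x_B)$. Keeping only the free blocks
in (\ref{Delta}), we get
\[
\Delta(\bx,\bY)\ge\sum_{B\ \mathrm{free}}[-\log P(x_B)-\LZ(x_B)]
-\epsilon n-o(n).
\]
Together with (\ref{Lbound}), this yields
\begin{equation}
\label{Sbound}
\theta L_\star(\bx)-\Delta(\bx,\bY)\le S(\bx)+\epsilon n+o(n),
\end{equation}
where
\[
S(\bx)=\sum_{B\ \mathrm{free}}\bigl[(1+\theta)\LZ(x_B)+\log P(x_B)\bigr]
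+\theta\sum_wc_F(w).
\]

The word $w$ in a window satisfies $N(w)>2^{-\epsilon k}mP(w)$. Either
$N(w)<k^2$, or $w$ is in the dictionary and $c_F(w)\le\log[n/N(w)]+2$. For
large $n$, these two cases imply, respectively,
\begin{equation}
\label{twocases}
-\log P(w)\ge\log m-2\epsilon k\qquad\mbox{or}\qquad
-\log P(w)-c_F(w)\ge\log\frac mn-2\epsilon k .
\end{equation}
Let $\calW(F)$ be the set of all $w\in\calX^k$ that satisfy (\ref{twocases}).

Fix $s\ge0$. We bound $\sum_{\bx}P_1(\bx)2^{sS(\bx)}$ by grouping the sequences
according to their dictionary and the locations of their windows. There are
$2^{o(n)}$ groups. By (\ref{dist}), $P_1(\bx)$ is at most $2^{o(n)}$ times the
product of the probabilities of the phrases. A group with $j_1$ free blocks and
$j_2$ windows therefore contributes at most $2^{o(n)}Z_1^{j_1}Z_2^{j_2}$, where
\[
Z_1=\sum_{w\in\calX^\ell}P_1(w)P(w)^s2^{s(1+\theta)\LZ(w)},\qquad
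Z_2=\sum_{w\in\calW(F)}P_1(w)2^{s\theta c_F(w)} .
\]

In $Z_1$, let $(h,d,e)$ be the point (\ref{point}) of $w$ with $c=\LZ(w)$. The
summand equals $2^{-\LZ(w)}2^{-\ell[e+s(d-\theta h)]}$. Since $g(h,d)\le d$ on
$\calK$, Lemma \ref{geom} and Kraft's inequality give
\[
Z_1\le2^{-\ell[\phi(s)-o(1)]}.
\]
In $Z_2$, use the point (\ref{point}) with $c=c_F(w)$. The summand equals
$2^{-c_F(w)}2^{-k(e-s\theta h)}$. By Lemma \ref{geom} and (\ref{twocases}),
every limit of such points as $n\to\infty$ lies in $\calK$ and satisfies
$h+d\ge\mu-2\epsilon$ or $d\ge\kappa-2\epsilon$. As $\epsilon\downarrow0$,
these compact sets decrease to the set of unexplored points, on which $g=0$.
Using (\ref{cF}), we conclude that, uniformly in $F$,
\[
Z_2\le2^{-k[\phi(s)-\gamma(\epsilon)-o(1)]},
\]
where $\gamma(\epsilon)\ge0$ tends to zero with $\epsilon$.

Since $\ell j_1+kj_2=n-o(n)$, it follows that
$\sum_{\bx}P_1(\bx)2^{sS(\bx)}\le2^{-n[\phi(s)-\gamma(\epsilon)-o(1)]}$. By
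(\ref{Sbound}) and Markov's inequality, when $\bX$ is drawn from $P_1$,
\[
\Pr\{\theta L_\star(\bX)-\Delta(\bX,\bY)>n\lambda\}
\le2^{-n[s\lambda+\phi(s)-s\epsilon-\gamma(\epsilon)-o(1)]}+2^{-n\omega_n}.
\]
Let $n\to\infty$, then $\epsilon\to0$, and optimize over $s$. Condition $i$ in
(\ref{rule}) thus fails with an exponent of at least $E_i$. The union bound
over $i$ proves part (b) of Theorem \ref{main}.

\section{Asymptotic Optimality}

We keep the notation $P=P_i$, $\theta=\theta_i$ and $\lambda=\lambda_i$. The
idea of the converse is to alter $P$ at contexts that are common in the tested
sequence but seldom occur in the training sequence. The altered source explains
both sequences, and the constraint applies to it too.

A \emph{labeled source} is a regular source $Q$ with one of three labels:
\begin{itemize}
\item \emph{plain}, which is always allowed;
\item \emph{rare}, which is allowed if $D(Q\|P)>\kappa$;
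\item \emph{fresh}, which is allowed if $D(Q\|P)\le\kappa$ and $K(Q,P)>\mu$.
\end{itemize}
Its \emph{charge} is $D(Q\|P)$ if it is plain, and zero otherwise.

\begin{lemma}
\label{reject}
Let $Q_1,\ldots,Q_J$ be distinct regular sources with allowed labels and
charges $g_1,\ldots,g_J$. Let $\pi_1,\ldots,\pi_J$ be positive and sum to one.
Put $\bar h=\sum_j\pi_jH(Q_j)$ and $\bar g=\sum_j\pi_jg_j$, and suppose that
\[
\theta\bar h-\bar g>\lambda .
\]
Under the law $\bQ$, let $\bX$ consist of independent segments $\bX^{(j)}$,
drawn from $Q_j$, of lengths $\pi_jn+O(1)$, and let $\bY_0,\bY_1$ be drawn
independently from $P_0,P_1$. Then $\bQ(\Omega)\to0$ for every admissible
sequence of rules. If $P_0$, $P_1$ and all $Q_j$ are Markov,
Markov--admissibility suffices.
\end{lemma}

\noindent{\it Proof.}
Let $\eta>0$ be small. By the ergodic theorem and (\ref{dist}), there are sets
$\calT_j\subseteq\calX^k$ with $Q_j(\calT_j)\to1$ such that, for
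$u\in\calT_j$,
\[
2^{-k[H(Q_j)+\eta]}\le Q_j(u)\le2^{-k[H(Q_j)-\eta]},\qquad
P(u)\le2^{-k[K(Q_j,P)-\eta]}.
\]
We may take these sets disjoint, because distinct ergodic sources differ in the
frequency of some word.

\medskip\noindent{\it The altered source.}
Let $W$ be the collection of the fresh segments of $\bX$. Define a source $P^W$
as follows, for a past $z$ whose last $k$ symbols form the word $u$.
\begin{enumerate}
\item If $u\in\calT_j$ and $Q_j$ is rare, then $P^W(\cdot|z)=Q_j(\cdot|z)$.
\item Suppose that $u\in\calT_j$, that $Q_j$ is fresh, and that $u$ occurs in
$\bX^{(j)}$ followed by another symbol of that segment. Then the symbol that
follows the first occurrence gets probability $1-\eta$, and the other symbols
share the rest equally.
\item In all other cases, $P^W(\cdot|z)=P(\cdot|z)$.
\end{enumerate}
These probabilities are bounded below by a constant $\rho>0$ that depends
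neither on $n$ nor on $W$. For $r\ge k$, we have
$v_r(P^W)\le\max\{v_r(P),v_r(Q_1),\ldots,v_r(Q_J)\}$. Hence they define a
regular source, and $v_k(P^W)\to0$ uniformly in $W$. If $P$ and all $Q_j$ are
Markov, then $P^W$ has order at most $k$ for large $n$.

\medskip\noindent{\it The probability of the training sequence.}
Let $M$ be the number of positions $t>k$ of $\bY_i$ whose context falls under
case 1 or case 2. By (\ref{dist}),
\begin{equation}
\label{ylike}
P^W(\bY_i)\ge C^{-1}\rho^{k+M}P(\bY_i).
\end{equation}
A rare source alters at most $2^{k[H(Q_j)+\eta]}$ contexts, and a fresh source
alters at most $n$. Therefore, for small $\eta$,
\[
\bE\{M|W\}\le m\sum_{j\ \mathrm{rare}}2^{-k[D(Q_j\|P)-2\eta]}
+mn\sum_{j\ \mathrm{fresh}}2^{-k[K(Q_j,P)-\eta]}=o(n),
\]
by (\ref{limits}) and the conditions on the labels.

\medskip\noindent{\it The probability of the tested sequence.}
Call a position in segment $j$ \emph{ordinary} if its context lies within that
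segment and belongs to $\calT_j$, and if, in case $Q_j$ is fresh, this is the
first occurrence of that word in the segment. We claim that the expected number
of other positions is $o(n)$.

Since $k=o(n)$ and $Q_j(\calT_j)\to1$, only repetitions in a fresh segment need
attention. For a fresh source, $\kappa$ and $\mu$ are finite, and
\[
H(Q_j)=K(Q_j,P)-D(Q_j\|P)>\mu-\kappa=\lim_{n\to\infty}\frac{\log n}{k}.
\]
Fix $t'<t$. Given the symbols that precede the context $u_t$, the equation
$u_t=u_{t'}$ determines $u_t$ uniquely, even if the two contexts overlap. By
(\ref{dist}) and the union bound over $t'$, the probability that $u_t$ belongs
to $\calT_j$ and has occurred earlier in the segment is at most
$nC2^{-k[H(Q_j)-\eta]}$. For small $\eta$, this tends to zero, which proves the
claim.

At an ordinary position, the conditional probability of the observed symbol
under $P^W$ is that of $P$ in a plain segment, that of $Q_j$ in a rare segment,
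and $1-\eta$ in a fresh segment. At any other position it is at least $\rho$.
By (\ref{dist}) and the ergodic theorem, with $\bQ$--probability tending to
one,
\begin{align}
P^W(\bX)&\ge2^{-o(n)}(1-\eta)^n\prod_{j\ \mathrm{rare}}Q_j(\bX^{(j)})
\prod_{j\ \mathrm{plain}}P(\bX^{(j)})\nonumber\\
&\ge2^{-n\bar g-o(n)}(1-\eta)^n\,\bQ(\bX|W).\label{xlike}
\end{align}

\medskip\noindent{\it The constraint.}
By Kraft's inequality, the event that the triple is accepted and
$L<-\log\bQ(\bX)-\sqrt n$ has $\bQ$--probability at most $2^{-\sqrt n}$. Also,
$-n^{-1}\log\bQ(\bX)\to\bar h$ in probability. Thus, there is an event $\calG$
with $\bQ(\calG)\to1$ on which (\ref{xlike}) holds, $M=o(n)$, and acceptance
implies $L\ge n\bar h-o(n)$, with deterministic $o(n)$ terms.

For each value $w$ of $W$, apply constraint $i$ of (\ref{adm}) with $P^w$ in
place of $P_i$, leaving the other source unchanged. Keep only the triples in
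$\Omega\cap\calG$ whose fresh segments are $w$. By (\ref{ylike}) and
(\ref{xlike}),
\[
2^{n\lambda+o(n)}\ge\bQ(\Omega\cap\calG|W=w)\,
2^{n[\theta\bar h-\bar g+\log(1-\eta)]-o(n)},
\]
uniformly in $w$. For small $\eta$, the expression in brackets exceeds
$\lambda$. Hence $\bQ(\Omega\cap\calG)\to0$, and the lemma follows.
\hfill$\Box$

\medskip\noindent{\it Proof of part (c) of Theorem \ref{main}.}
Let $a_*=\max_{\calK_i}[\theta h-g(h,d)]$. If $\lambda>a_*$, then $E_i=\infty$
and there is nothing to prove. Suppose, then, that $\lambda<a_*$.

Let $\calS$ be the set of pairs
$(a,e)=(\theta H(Q)-\mbox{charge},\,D(Q\|P_1))$ of all labeled Markov sources.
We claim that for every $(h,d,e)\in\calK_i$, the pair $(\theta h-g(h,d),e)$
lies in the closure of $\calS$. If the point is not unexplored, use
Lemma \ref{geom}(i) and the label plain. If $d\ge\kappa$, then by
(\ref{boundary}) some point of $\calK_i$ has $d>\kappa$. By convexity and
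Lemma \ref{geom}(i), the given point is then a limit of triples of regular
Markov sources with $d>\kappa$. In the same way, a point with $h+d\ge\mu$ is a
limit of such triples with $h+d>\mu$. Each of these sources may be labeled rare
or fresh, and the claim follows.

Consequently, $\inf_{\calS}(e-sa)\le\phi_i(s)$ for all $s\ge0$, and some pair
in $\calS$ has $a>\lambda$. The latter is Slater's condition, so Lagrange
duality on the convex hull of $\calS$ gives
\[
\inf\{e:\ (a,e)\in\mathrm{conv}\,\calS,\ a>\lambda\}
=\sup_{s\ge0}\bigl[s\lambda+\inf_{\calS}(e-sa)\bigr]\le E_i .
\]
For every $\epsilon>0$, there are therefore finitely many labeled Markov
sources and weights with
\[
\theta\bar h-\bar g>\lambda,\qquad
\bar e=\sum_j\pi_jD(Q_j\|P_1)<E_i+\epsilon .
\]
A small perturbation of the transition probabilities makes the sources distinct
and preserves these inequalities. A fresh source whose divergence now exceeds
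$\kappa$ is relabeled rare.

By Lemma \ref{reject}, $\bQ(\Omega^c)\to1$. By (\ref{dist}) and the ergodic
theorem, $P_1(\bX)\ge2^{-n(\bar e+\epsilon)}\bQ(\bX)$ with $\bQ$--probability
tending to one. Hence $\PMD\ge(1-o(1))2^{-n(E_i+2\epsilon)}$, which completes
the proof of Theorem \ref{main}. \hfill$\Box$

\section{Discussion: The Critical Training Length}

Consider now an FA constraint alone. That is, take $\theta_0=0$ and
$\lambda_0=-\EFA<0$, and make the other constraint void by taking $\theta_1=0$
and $\lambda_1>0$. Then $E_1=\infty$, and (\ref{exponent}) becomes
\begin{equation}
\label{line}
E_0=\sup_{s\ge0}\bigl[\min\{\psi(s),e_*\}-s\EFA\bigr],\qquad
\psi(s)=\min_{\calK_0}(e+sd),
\end{equation}
where $e_*$ is the smallest value of $e$ at an unexplored point of $\calK_0$,
and $e_*=\infty$ if there is no such point.

For $e_*=\infty$, eq.\ (\ref{line}) is Hoeffding's trade--off curve for known
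sources. In general, the effect of the order and of the training length is
summarized by the single number $e_*$: the optimal curve is the lower convex
envelope of Hoeffding's curve and the point $(0,e_*)$. If $e_*<D(P_0\|P_1)$, it
begins with a straight line. This line corresponds to a two--segment sequence
in Lemma \ref{reject}, with one segment that is plain and another that the
training sequence has not explored. When $P_1$ itself is unexplored, the whole
curve drops to zero. The next theorem sharpens this last statement.

\begin{theorem}
\label{threshold}
Under the assumptions of Theorem \ref{main}, consider an FA constraint alone.
Let $(P_0,P_1)$ be a regular pair, let $D=D(P_1\|P_0)$, and let $0<\EFA<D$.
\begin{enumerate}
\item[(a)] If $\kappa>D$ and $\mu>H(P_1)+D$, then the MD probability of the
rule (\ref{rule}) decays exponentially in $n$.
\item[(b)] If $\kappa<D$ or $\mu<H(P_1)+D$, then $\PMD\to1$ for every
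admissible sequence of rules. For a Markov pair, Markov--admissibility
suffices.
\end{enumerate}
\end{theorem}

\noindent{\it Proof.}
Part (b) is Lemma \ref{reject} with $i=0$, $J=1$ and $Q_1=P_1$, labeled rare or
fresh.

For (a), suppose that $D(Q_r\|P_1)\to0$. By lower semicontinuity, $Q_r\to P_1$
weakly. Hence $K(Q_r,P_i)\to K(P_1,P_i)$ for $i=0,1$, and so
$H(Q_r)\to H(P_1)$. Thus, the only point of $\calK_0$ with $e=0$ is
$(H(P_1),D,0)$, which is not unexplored. By compactness, there is a $\delta>0$
such that $g(h,d)\ge\EFA+\delta$ whenever $e<\delta$. It follows that
$\phi_0(s)\ge\min\{\delta,s(\EFA+\delta)\}$. The choice
$s=\delta/(\EFA+\delta)$ gives $E_0\ge s\delta>0$, and Theorem \ref{main}(b)
applies. \hfill$\Box$

\medskip
If the actual sources are memoryless, although the designer does not know this,
all our formulas have a single--letter form. Indeed, $K(Q,P_i)$ then depends
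only on the marginal $q$ of $Q$, and
\[
\calK_i=\bigl\{(h,\ -\bE_q\log P_i(X)-h,\ -\bE_q\log P_1(X)-h):\
0\le h\le H(q)\bigr\},
\]
where $q$ ranges over the distributions on $\calX$. The values $h<H(q)$ are
approached by mixing the memoryless source $q$ with periodic processes.

\medskip\noindent{\it Example.}
Let $P_0$ be the binary symmetric source, and let $P_1$ be memoryless with
$P_1(1)=p\in(0,1/2)$. Let $h_2$ and $d_2$ denote the binary entropy and
divergence. Here $h+d=1$ on $\calK_0$, so detection is impossible if $\mu<1$.
If $\mu>1$, a point is unexplored exactly when $h\le1-\kappa$. Therefore,
\[
e_*=\begin{cases}
0,&\kappa\le1-h_2(p),\\
d_2(q\|p),\ \mbox{where }q<p\mbox{ and }h_2(q)=1-\kappa,&1-h_2(p)<\kappa<1,\\
\infty,&\kappa>1.
\end{cases}
\]
For instance, let $k=\lceil\log n\rceil$, and let $\EFA$ be small. The critical
training length is about $n^{1.19}$ for $p=1/4$, and about $n^{1.92}$ for
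$p=0.01$. The second source is much easier to distinguish from $P_0$ when the
sources are known. It needs more training because its typical contexts are much
rarer under $P_0$.

\section{Sources with No Bound on the Order}

Suppose now that no sequence $k_n$ is prescribed. Call a sequence of rules
\emph{pointwise admissible} if, for every fixed regular pair,
\begin{equation}
\label{pointwise}
\limsup_{n\to\infty}\frac1n\log\Gamma_i\le\lambda_i,\qquad i=0,1.
\end{equation}
Let $E^{\mathrm{known}}$ and $E^{\mathrm{blind}}$ be the values of
$\min\{E_0,E_1\}$ for $g(h,d)\equiv d$ and for $g(h,d)\equiv0$, respectively.

\begin{theorem}
\label{dichotomy}
Let $(P_0,P_1)$ be a regular pair.
\begin{enumerate}
\item[(a)] Let $m/n\to\infty$. Choose $k\to\infty$ with $k=o(n)$ and
$k=o(\log(m/n))$. Then the rule (\ref{rule}) is pointwise admissible, and its
MD exponent is at least $E^{\mathrm{known}}$. If
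$\lambda_i\ne\max_{\calK_i}(\theta_ih-d)$ for $i=0,1$, no rule has a larger
exponent, even if it knows the pair and satisfies (\ref{pointwise}) for this
pair only.
\item[(b)] Let $m=O(n)$. The rule that ignores the training data, uses the LZ
code, and accepts when $\theta_i\LZ(\bx)\le n\lambda_i$ for $i=0,1$, is
pointwise admissible, and its MD exponent is at least $E^{\mathrm{blind}}$. If
$\lambda_i\ne\theta_i\log|\calX|$ for $i=0,1$, no pointwise admissible rule has
a larger exponent.
\item[(c)] Let $m=O(n)$, $\theta_0=0$ and $\lambda_0<0$. Then $\PMD\to1$ for
every pointwise admissible rule.
\end{enumerate}
If $P_0$ and $P_1$ are Markov, the converse statements in (b) and (c) require
(\ref{pointwise}) only for regular Markov pairs.
\end{theorem}

\noindent{\it Proof.}
In (a), $\kappa=\mu=\infty$, so no point is unexplored. Since $v_k(P_i)\to0$,
the direct statement follows from parts (a) and (b) of Theorem \ref{main}. In
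the proof of the converse, all labels are plain. Hence $P^W=P_i$, and the
constraint is used only for the given pair.

The rule in (b) obviously has $\Gamma_i\le2^{n\lambda_i}$. By
Lemma \ref{geom}(ii) and Kraft's inequality,
\[
\sum_{\bx}P_1(\bx)2^{s\theta_i\LZ(\bx)}
\le2^{-n[\min_{\calK_i}(e-s\theta_ih)-o(1)]},
\]
and Markov's inequality gives the exponent $E^{\mathrm{blind}}$.

For the converse in (b), we may assume that $m\ge n$, since extra training data
can be ignored. We apply the argument of Section 6 with $\kappa=0$ and
$\mu=\infty$, for which (\ref{boundary}) holds. No source is fresh. Once the
labeled sources and $\eta$ are fixed, the altered source therefore depends on
$k$ alone. Denote it by $P^{(k)}$. By (\ref{pointwise}), for each $k$ there is
an $n(k)$ such that $\Gamma_i\le2^{n(\lambda_i+1/k)}$ for all $n\ge n(k)$, when
$P^{(k)}$ replaces $P_i$. Choose $k_n\to\infty$ so slowly that
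$k_n=o(\log n)$ and $n\ge n(k_n)$ for large $n$. Since $m=O(n)$, the limits
(\ref{limits}) are indeed $0$ and $\infty$. The only instance of (\ref{adm})
used in Lemma \ref{reject} now holds, and the converse follows.

For (c), if $P_1\ne P_0$, apply Lemma \ref{reject} in the same way, with $i=0$,
$J=1$, and $Q_1=P_1$ labeled rare. If $P_1=P_0$, then $\PMD=1-\Gamma_0\to1$.
\hfill$\Box$

\medskip
Part (b) confirms the expectation of \cite{Merhav13}, for regular sources, that
the LZ length can replace the empirical entropy when there is no training. It
also shows that the benefit of linear training, which is present at a known
order, has no counterpart at an unknown order. Part (c) does not exclude
consistent tests, or tests whose FA exponent depends on the source. It excludes
a positive exponent that is guaranteed for all orders.

\section{Conclusion}

We have found the optimal MD exponent of universal joint detection and lossless
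source coding with training data, for regular sources and for a bound on the
order that grows at any sublinear rate. The order and the two sequence lengths
enter only through $\kappa$ and $\mu$. On the exponential scale, a training
sequence supplies either the full divergence of a given behavior from the
trained source or none of it, and eq.\ (\ref{unexp}) is the boundary between
the two cases.

Two questions remain open. First, our exponent analysis does not cover sources
with forbidden words, or finite--state sources that are not regular, although
the rule meets its constraints for all Markov sources of order at most $k$.
Second, we have not determined the exponent at the boundary values excluded in
(\ref{boundary}), where it may depend on lower order terms of $\log m$.

\end{document}
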